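\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}

\title{Cross Validation without Evaluation Data: the Exact Threshold for Comparing Density Estimation Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the price of choosing among $m$ arbitrary density estimators that have all been fitted to the whole sample. Suppose that the best procedure fails with probability at most $\delta$ and that density ratios are bounded by 5. Under mild growth conditions, the minimax probability of a wrong choice is $\sqrt{m\delta}$, up to a factor $(m/\delta)^{o(1)}$. Thus for $\delta=m^{-\rho}$, consistent selection is possible if $\rho>1$ and impossible if $\rho<1$. The optimum is attained by a cross validation rule that refills the held-out positions with synthetic points. For any finite bound on the ratios, the rule is consistent when $\rho$ is large enough, without the conditions on the splitting sizes in Lian (2009).
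\end{abstract}

\begin{keyword}
Cross validation\sep Density estimation\sep Selection consistency\sep Minimax error\sep Data reuse
\end{keyword}

\end{frontmatter}

\section{Introduction}

An estimator that is judged on the observations used to construct it tends to look better than it is. Cross validation (CV) avoids this by fitting on $n_1$ observations and judging on the other $n_2=n-n_1$, and much of its theory asks how large $n_2$ must be. For selecting a linear model, Shao (1993) found that the evaluation part has to dominate. Yang (2006, 2007) showed, in classification and regression, that this is no longer so once a competitor converges at a nonparametric rate.

Lian (2009) proved the corresponding theorem for $m_n$ density estimators. Suppose that, after fitting on $n_1$ observations, the inferior ones have Hellinger loss at least $v$ and the best one has a sufficiently smaller loss. Then the hold-out likelihood identifies the best one if $n_2v^2\to\infty$ and $\log m_n=o(n_2v^2)$. The theorem assumes that Kullback--Leibler divergence is comparable to squared Hellinger distance. Robust tests remove that assumption (Birg\'e, 2006; Baraud, 2011), and the gap they need between the losses is studied by Suresh (2021) and Modak et al. (2025). A hold-out comparison, however, ranks the fits at size $n_1$. For general procedures it says nothing about the fits at size $n$, which are the ones finally used.

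Methods that compare full-sample fits rely on their structure. Lacour et al. (2017), for instance, treat kernel estimators. The closest general result we know is that of Baraud (2011). It allows arbitrary estimators, but charges each for the dimension of an approximating model taken from a collection fixed in advance. In the negative direction, Luo and Barber (2024) show that assumption-free black-box comparisons have little power unless the available sample is many times the training size.

In this paper we replace both $n_1$ and $n_2$ by $n$ in Lian's theorem. We work with bounded density ratios, which is the basic case of his assumption, and require no model, smoothness or stability of the competitors. One new quantity enters, namely the probability $\delta_n$ that the best procedure performs badly. Our main conclusion is its exact effect: when the ratios are at most 5, the optimal selection error is $\sqrt{m_n\delta_n}$ on the logarithmic scale. An explicit CV rule attains it, and no rule does better, even with full knowledge of the procedures.

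Several tools are borrowed. Hiding synthetic points at random positions in a real sample is an idea from sample amplification (Axelrod et al., 2020, 2022). Controlling data reuse by relative entropy follows Russo and Zou (2016), and bounding a probability through the entropy of the conditioned law follows Marton (1986). We differentiate a norm along a noise process as in Gross (1975). The lower bound adapts the random coding argument of Gallager (1965).

\section{Consistency result}

Let $X=(X_1,\ldots,X_n)$ be i.i.d. from $P_0$, with density $p_0$ on a standard Borel space. For $i\le m_n$, the procedure $\hat P_i$ is any measurable map from samples $x$ of size $n$ to densities $\hat p_i[x]$, and we put $\hat p_i=\hat p_i[X]$. The space and $p_0$ may depend on $n$, and all events below are assumed measurable. We write $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $d_K(p,q)=\int p\log(p/q)$, and $\|\cdot\|$ is the norm of $L_2(P_0)$.

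Fix $B>1$ and call two densities \emph{comparable} if each is at most $B$ times the other. Throughout, $\mathcal F$ is a set of pairwise comparable densities containing $p_0$. Our rule uses $B$ but does not need to know $\mathcal F$. The constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $B$.

For densities $p,q$ such that $y=\frac12\log(q/p)$ is bounded, define
\[
r=\frac{\sqrt{pq}}{\int\sqrt{pq}},\qquad u=u_{q,p}=y-\bar y,\qquad \bar y=\int ry,\qquad \sigma^2=\int ru^2 .
\]
Then $u_{p,q}=-u_{q,p}$, $\int ru=0$, $r=pe^u/\int pe^u$ and $\int r\sinh y=0$. If $p$ and $q$ are comparable, then $|y|\le b=\frac12\log B$ and $|\bar y|=|\int r(y-\sinh y)|\le\sinh b-b$, so $|u|\le\sinh b$. Put
\[
\theta=\min\{1,\ 0.9/\sinh b\}.
\]
Thus $\theta|u|\le0.9$, and $r(1\pm\theta u)$ are densities. Note that $\theta=1$ when $B\le5$.

We use the following elementary facts without further comment. They hold for densities whose log ratios to $p_0$ are bounded in terms of $B$. First,
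\[
\|\log(q/p)\|\asymp\|(q-p)/p_0\|\asymp d_H(p,q),\qquad d_K(p,q)=O(d_H^2(p,q)).
\]
Second, $u$ and $r/p_0$ are Lipschitz functions of $(p,q)$, from $d_H$ to $\|\cdot\|$. These two facts follow from Taylor's formula on a compact range of ratios. Third, $\|u\|\asymp\sigma\asymp d_H(p,q)$, because $\int ry^2=\sigma^2+\bar y^2$ and $|\bar y|\le|\int r(\sinh\bar y-\sinh y)|=O(\sigma)$.

The rule has a level $t>0$ and a tolerance $\epsilon\in(0,1)$. To compare $\hat P_i$ with $\hat P_j$, compute $r,u,\sigma$ from $p=\hat p_i$ and $q=\hat p_j$. Let $\eta$ be the smallest number of the form $(1+\epsilon)^{-k}$, $k=0,1,\ldots$, such that $n\eta\theta\sigma^2\ge t$. If $p,q$ are not comparable, or no such $\eta$ exists, the pair is left undecided.

Otherwise, draw a set $T$ that contains each $l\le n$ independently with probability $\eta$. Replace the observations indexed by $T$ with independent draws from $r(1-\theta u)$ and refit $\hat P_j$, obtaining $q^*$. Replace the same observations with independent draws from $r(1+\theta u)$ and refit $\hat P_i$, obtaining $p^*$. Each procedure is thus fed synthetic points that favour its rival.

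A refit is \emph{close} if it is comparable to the original fit of the same procedure and lies within Hellinger distance $\epsilon\, d_H(p,q)$ of it. A procedure is \emph{steady} in this comparison if, given $X$, its refit is close with probability at least $1-\epsilon$. Let $\chi$ be the indicator that both refits are close. Put $u^*=u_{q^*,p^*}$ if $\chi=1$ and $u^*=0$ otherwise, and define the cross-validated score
\[
CV_{ji}=E\Big(\sum_{l\in T}u^*(X_l)\,\Big|\,X\Big)=-CV_{ij}.
\]
We say that $j$ \emph{beats} $i$ if $j$ is steady, and either $i$ is not steady or $CV_{ji}>0$. Two procedures cannot beat each other. The selected index $\hat\jmath$ is the one that beats all others, and is arbitrary if there is none.

We label the best procedure by 1. For a given sequence $v_n>0$, let
\[
\Omega_n=\{\hat p_j\in\mathcal F\text{ and }d_H(p_0,\hat p_j)\ge v_n\text{ for all }j>1\}.
\]

\begin{thm}
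Run the rule with $t=t_n$ and $\epsilon=\epsilon_n$, and suppose that

(1) $t_n=o(nv_n^2)$;

(2) $\epsilon_n\to0$ and $\log(1/\epsilon_n)+\log\log n=o(t_n)$;

(3) $P_0\big(\hat p_1\notin\mathcal F\text{ or }d_H(p_0,\hat p_1)>\epsilon_nv_n/3\big)\le\delta_n$.

\noindent Then
\[
P_0(\hat\jmath\ne1,\ \Omega_n)\le\big(m_ne^{-t_n}+\delta_ne^{\kappa t_n}\big)\,e^{o(t_n)},
\]
where $\kappa\ge1$ depends only on $B$, and $\kappa=1$ if $B\le5$. In particular, $P_0(\hat\jmath=1)\to1$ if $P_0(\Omega_n)\to1$, $\limsup t_n^{-1}\log m_n<1$ and $\liminf t_n^{-1}\log(1/\delta_n)>\kappa$.
\end{thm}

\begin{rem}
The term $o(t_n)$ depends only on $B$ and the sequences $t_n,\epsilon_n,v_n$. The bound is therefore uniform over $p_0$ and over the procedures, including competitors designed to overfit or to exploit the weaknesses of $\hat P_1$.
\end{rem}

Proof. We drop the index $n$ and take $n$ large.

\emph{Step 1: reduction to two bounds.} Let $G$ be the set of samples $x$ with $\hat p_1[x]\in\mathcal F$ and $d_H(p_0,\hat p_1[x])\le\epsilon v/3$, so that $P_0(G^c)\le\delta$. Call $j>1$ a rival at $x\in G$ if $\hat p_j[x]\in\mathcal F$ and $d_H(p_0,\hat p_j[x])\ge v$. For a rival write
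\[
p=\hat p_1[x],\quad q=\hat p_j[x],\quad D=d_H(p,q),\quad f=r(1-\theta u),\quad g=r(1+\theta u).
\]
Then $D\ge2v/3$ and $d_H(p,p_0)\le\epsilon D$. The densities $r,f,g$ have bounded log ratios to $p_0$ and lie at Hellinger distance $O(D)$ from it. By conditions (1) and (2), $\eta$ exists and
\[
1/n\le\eta=o(1),\qquad t\le n\eta\theta\sigma^2\le(1+\epsilon)t .
\]
Hence $\eta$ takes $O(\epsilon^{-1}\log n)=e^{o(t)}$ values. Fix one of them and put $s^2=t/(n\eta)$. Every comparison with a rival that uses this value has $D\asymp s$.

Let $A_0$ be the set of $x\in G$ at which 1 is not steady against some rival with this value of $\eta$. Let $A_j$ be the set of $x\in G$ at which $j$ is a rival with this value of $\eta$, both procedures are steady, and $CV_{j1}\ge0$. On $\Omega\cap G$, an error puts $X$ in one of these sets for some $\eta$. It suffices to prove that
\[
P_0(A_0)\le\delta e^{\kappa t+o(t)},\qquad P_0(A_j)\le e^{-t+o(t)}.
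\]

\emph{Step 2: the best procedure is steady against all rivals at once.} We first show that, for every $g$ as above, every density $w$ vanishing where $p_0$ does, and every $a\in(0,1]$,
\begin{equation}\label{one}
\int(w/p_0)^a(g-w)\le aC^a\kappa\,(1+O(\epsilon))\,s^2 .
\end{equation}
Let $c=1/\int pe^u$, so that $r=cpe^u$ and $\log c=d_K(r,p)=O(s^2)$. With $z=\log(w/(cp_0))$, the left side equals $c^a\int(e^{az}-1)(g-w)$. This integrand is positive only where $w$ lies between $cp_0$ and $g$. At such points $z$ is bounded, so the integrand is at most $aC^az(g-w)$. Moreover,
\[
z(g-w)\le(g-cp_0)\log\frac{g}{cp_0}\le C\,\frac{(g-cp_0)^2}{p_0}
\]
there. The last expression has integral $O(s^2)$, which proves (\ref{one}) for some $\kappa=\kappa(B)$.

Now let $B\le5$, so that $g=r(1+u)$. The function $w\mapsto(g-w)\log(w/(cp))$ is concave on $(0,\infty)$. Its derivative $g/w-1-\log(w/(cp))$ vanishes at $w=r$, so its maximum is $ru^2$. For $w$ between $cp_0$ and $g$ it follows that
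\[
z(g-w)\le ru^2+|g-cp_0|\,|\log(p/p_0)| .
\]
The right side has integral $\sigma^2+O(\epsilon s^2)$. This gives (\ref{one}) with $\kappa=1$.

Assume $P_0(A_0)>0$. For $x\in A_0$, let $g_x$ be the density $g$ belonging to the first rival that puts $x$ in $A_0$. Draw $X$ from $P_0^n(\cdot\,|A_0)$, and replace each coordinate independently, with probability $\zeta\in[0,\eta]$, by a draw from $g_X$. Let $\nu_\zeta$ be the density of the result with respect to $P_0^n$. Let $\nu_{\zeta,l}$ be the density when coordinate $l$ is always replaced. These are polynomials in $\zeta$ with bounded coefficients, and differentiating one coordinate at a time gives
\[
(1-\zeta)\,\partial_\zeta\nu_\zeta=\sum_{l=1}^n(\nu_{\zeta,l}-\nu_\zeta).
\]
Under $\nu_\zeta$ and $\nu_{\zeta,l}$, the coordinates other than $l$ have the same marginal density $\bar\nu_l$. Given those coordinates, the $l$th has some density $w$ under $\nu_\zeta$, and a mixture $\bar g$ of the densities $g_x$ under $\nu_{\zeta,l}$. Thus $\Psi(\zeta)=\int\nu_\zeta^{1+a}dP_0^n$ satisfies
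\[
(1-\zeta)\Psi'(\zeta)=(1+a)\sum_l\int\bar\nu_l^{1+a}\Big\{\int(w/p_0)^a(\bar g-w)\Big\}dP_0^{n-1}.
\]
Inequality (\ref{one}) passes to mixtures of $g$, and $\int\bar\nu_l^{1+a}dP_0^{n-1}\le\Psi(\zeta)$ by Jensen's inequality. Integrating over $[0,\eta]$, we obtain
\[
\Psi(\eta)\le P_0(A_0)^{-a}\exp\{a(1+a)C^a\kappa t(1+o(1))\}.
\]

If the modified sample is in $G$, then the refit of $\hat P_1$ is close, since $2\epsilon v/3\le\epsilon D$. The definition of $A_0$ and H\"older's inequality therefore give
\[
\epsilon^{1+a}\le\Big(\int_{G^c}\nu_\eta\,dP_0^n\Big)^{1+a}\le\delta^a\,\Psi(\eta).
\]
Hence $P_0(A_0)\le\delta\,\epsilon^{-(1+a)/a}\exp\{(1+a)C^a\kappa t(1+o(1))\}$. The choice $a=\{t^{-1}\log(1/\epsilon)\}^{1/2}\to0$ proves the first bound.

\emph{Step 3: the score of a steady rival can be recovered from the modified sample.} Let $H=-\log P_0(A_j)$. We may assume $H\le t$, since otherwise the second bound holds. From now on, $E$ refers to the experiment in which $X$ is drawn from $P_0^n(\cdot\,|A_j)$ and the comparison of 1 with $j$ is then carried out. In this experiment $T$ is independent of $X$. Let $X'$ and $X''$ be the samples refilled from $f$ and $g$, so that $q^*=\hat p_j[X']$ and $p^*=\hat p_1[X'']$. Write $X'_{-l}$ for $X'$ without its $l$th entry, and define
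\[
\bar u_l=E(u\,|\,X'_{-l}),\qquad \Gamma=\eta\sum_lE\,\bar u_l(X_l)=E\sum_{l\in T}\bar u_l(X_l).
\]
Here $u$ and $\bar u_l$ are random functions. The last equality holds because $(X,X'_{-l})$ is independent of the event $\{l\in T\}$. We claim that
\begin{equation}\label{two}
\eta\sum_lE\|\bar u_l-u\|^2=o(t),\qquad \Gamma\ge-o(t).
\end{equation}

Both procedures are steady on $A_j$, and $E|T|^2\le2(n\eta)^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{three}
\frac1n\sum_lE(1-\chi\,|\,l\in T)=\frac{E\{|T|(1-\chi)\}}{n\eta}\le2\sqrt\epsilon .
\end{equation}
Complete $X'_{-l}$ with an independent draw from $p_0$, and let $\tilde q_l$ be the resulting fit of $\hat P_j$. Since $p_0\le Cf$, (\ref{three}) shows that $\tilde q_l$ fails to be close to $q$ with probability $O(\sqrt\epsilon)$, on average over $l$. Put $\tilde u_l=u_{\tilde q_l,p_0}$ if $B^{-2}p_0\le\tilde q_l\le B^2p_0$ and $d_H(\tilde q_l,p_0)\le3\sup_{A_j}D$, and put $\tilde u_l=0$ otherwise. Then $\|\tilde u_l-u\|$ is always $O(s)$, and it is $O(\epsilon s)$ when $\tilde q_l$ is close. As $\tilde u_l$ is a function of $X'_{-l}$ and independent noise, $E\|\bar u_l-u\|^2\le E\|\tilde u_l-u\|^2$. This proves the first part of (\ref{two}).

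For a random element $V$ that includes $T$, let $K(V)$ be the expected Kullback--Leibler divergence of the conditional law of $(X_l)_{l\in T}$ given $V$ from $P_0^{|T|}$. If $\phi_l$ are uniformly bounded functions determined by $V$, the variational inequality for relative entropy gives
\begin{equation}\label{four}
K(V)\ge E\sum_{l\in T}\Big\{\phi_l(X_l)-\log\int p_0e^{\phi_l}\Big\}.
\end{equation}
Consider the reference experiment in which $T$ has the same law and all real and synthetic points are i.i.d. from $P_0$. The divergence of our experiment from it is $H+n\eta E\{d_K(f,p_0)+d_K(g,p_0)\}=O(t)$. By the chain rule this bounds $K(T,X',X'')$. Conditioning on one more bit adds at most $\log2$, so $K(T,X',X'',\chi)=O(t)$.

The functions $\psi_l=u^*-\bar u_l$ are bounded and determined by $(T,X',X'',\chi)$. When $\chi=1$ we have $\|u^*-u\|=O(\epsilon s)$. Also $\int p_0u=\int(p_0-r)u=O(s^2)$, and the same identity for $u^*$ shows that $\int p_0(u^*-u)=O(\epsilon s^2)$ when $\chi=1$. Together with (\ref{three}) and the first part of (\ref{two}), this yields
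\[
E\sum_{l\in T}\|\psi_l\|^2=o(t),\qquad
E\sum_{l\in T}\int p_0\psi_l=E\Big\{|T|\int p_0(u^*-u)\Big\}=o(t).
\]
For fixed $\tau>0$ we have $\log\int p_0e^{\tau\psi_l}\le\tau\int p_0\psi_l+C_\tau\|\psi_l\|^2$. So (\ref{four}) with $\phi_l=\tau\psi_l$ gives
\[
E\,CV_{j1}-\Gamma=E\sum_{l\in T}\psi_l(X_l)\le Ct/\tau+o(t).
\]
Since $\tau$ is arbitrary and $CV_{j1}\ge0$ on $A_j$, the second part of (\ref{two}) follows.

\emph{Step 4: an entropy balance.} The data $T$, $X$ and the draws from $f$ are in one-to-one correspondence with $T$, $X'$ and $(X_l)_{l\in T}$. Compute the divergence from the reference experiment in both ways, and drop the nonnegative divergence of the law of $X'$ from $P_0^n$. This gives
\begin{equation}\label{five}
H+n\eta\,E\,d_K(f,p_0)\ge K(T,X')+I(T;X'),
\end{equation}
where $I$ denotes mutual information. By (\ref{four}) with $\phi_l=\bar u_l$, the convexity of $\phi\mapsto\log\int p_0e^\phi$, and (\ref{two}),
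\begin{equation}\label{six}
K(T,X')\ge-n\eta\,E\log\int p_0e^u-o(t).
\end{equation}

The indicators of $\{l\in T\}$ are independent, so $I(T;X')\ge\sum_lI(1_{\{l\in T\}};X')$. The $l$th term is at least $\eta$ times the divergence of the law of $X'$ given $l\in T$ from the law of $X'$. Put $h=1-\theta u$ and $h_l=1-\theta\bar u_l$, which take values in $[0.1,1.9]$. Apply the inequality $d_K(Q,Q')\ge E_Q\log\phi+1-E_{Q'}\phi$ to $\phi(X')=h_l(X'_l)$. We get
\[
I(T;X')\ge\eta\sum_lE\int f\log h_l+\theta(1-\eta)\Gamma+\theta\eta^2\sum_lE\int f\bar u_l .
\]
The last term is $O(\eta t)=o(t)$, because $E\int f\bar u_l=E\int(f-p_0)\bar u_l+E\int p_0u=O(s^2)$. For the first term, use $f=rh$, Taylor's formula and $E\int p_0(h_l-h)=0$:
\[
E\int f\log\frac{h_l}{h}\ge E\int(r-p_0)(h_l-h)-CE\|h_l-h\|^2 .
\]
By (\ref{two}) and the Cauchy--Schwarz inequality, $\eta$ times the sum of the right sides is $o(t)$. Therefore
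\begin{equation}\label{seven}
I(T;X')\ge n\eta\,E\int f\log(f/r)-o(t).
\end{equation}

Insert (\ref{six}) and (\ref{seven}) in (\ref{five}), and use $r=pe^u/\int pe^u$:
\[
H\ge n\eta\,E\Big\{-\int fu+\int f\log\frac{p_0}{p}+\log\frac{\int pe^u}{\int p_0e^u}\Big\}-o(t).
\]
The first term in braces equals $\theta\sigma^2$. The second is at least $\int(f-p_0)\log(p_0/p)=O(\epsilon s^2)$. The third is $O(\epsilon s^2)$, since its numerator and denominator differ by $\int(p-p_0)(e^u-1)$. Hence $H\ge t-o(t)$, which is the second bound. $\Box$

\begin{rem}
In the setting of Lian (2009), conditioning on the estimation data turns the fits into constant procedures on the $n_2$ remaining points. One may then take $\delta_n=0$. Each pair has a single value of $\eta$, so the term $\log\log n$, which only served to count these values, can be dropped. A suitable $t_n$ then exists under his conditions $n_2v^2\to\infty$ and $\log m_n=o(n_2v^2)$. Theorem 1 extends this case to procedures that use every observation.

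As in his theorem, a constant ratio between the losses is enough. For each $\gamma>0$, any sufficiently small fixed $\epsilon$ gives the bound with $e^{\gamma t_n}$ in place of $e^{o(t_n)}$, for large $n$. Otherwise a diagonal sequence would contradict Theorem 1.
\end{rem}

\begin{rem}
Condition (3) costs nothing under the usual deviation bound $P_0(\hat p_1\notin\mathcal F\text{ or }d_H^2(p_0,\hat p_1)>R_n+Cx/n)\le e^{-x}$, $x>0$, with $R_n=o(v_n^2)$. Take $x=2\kappa t_n$ and let $\epsilon_n\to0$ slowly. Consistency then holds for a suitable $t_n$ whenever $P_0(\Omega_n)\to1$ and $\log m_n+\log\log n=o(nv_n^2)$.
\end{rem}

\begin{rem}
Some restriction on density ratios is necessary, as the secret sharing scheme of Shamir (1979) shows. Consider the plane over a field with $N\ge4$ elements. Let $\hat P_1$ return the uniform density. Let $\hat P_2$ return the uniform density on the graph of a polynomial of degree less than $n$, chosen to interpolate the data when possible. The two outputs are at Hellinger distance at least 1. If $p_0$ is of either type, the corresponding procedure is exact with probability at least $1-n^2/N$. Yet a sample from a uniformly chosen graph is within $n^2/N$ of a uniform sample in total variation. As $N\to\infty$, no rule improves on a coin toss.
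\end{rem}

We next show that the bound in Theorem 1 cannot be improved when $\kappa=1$.

\begin{defn}
Given $B$, $m_n\ge2$, $v_n$, $\epsilon_n$ and $\delta_n\in(0,1]$, the minimax selection error is
\[
e_n=\sup_{\hat P_1,\ldots,\hat P_{m_n}}\ \inf_{\hat\jmath}\ \sup_{(p_0,\mathcal F,i)}P_0(\hat\jmath\ne i,\ \Omega_n).
\]
The outer supremum is over all sample spaces and lists of procedures. The infimum is over all rules, possibly randomized. The inner supremum is over triples satisfying condition (3), where $i$ takes the place of 1 both in that condition and in $\Omega_n$.
\end{defn}

\begin{thm}
Let $B>1$ and $t_n=\frac12\log(m_n/\delta_n)$. Suppose that $t_n\to\infty$, $t_n=o(nv_n^2)$ and $t_nv_n\to0$.

(a) If $m_n\delta_n\le1$, then $e_n\ge\sqrt{m_n\delta_n}\,e^{-o(t_n)}$.

(b) If $\delta_n\ge m_n^{-\rho}$ for a fixed $\rho\in(0,1)$, then $e_n\to1$.
\end{thm}

Proof. Put $a=2v$. On $\{-1,1\}^N$ with the uniform measure, consider the densities
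\[
p_\omega(x)=\prod_{k=1}^N(1+a\omega_kx_k),\qquad\omega\in\{-1,0,1\}^N .
\]
The true $\omega$ will be a sign vector. For any $\omega'\ne\omega$, passing to one marginal gives $d_H^2(p_\omega,p_{\omega'})\ge a^2/4=v^2$.

Let $S_k$ be $\omega_k$ times the sum of the $k$th coordinates of the observations, and let $\varrho=(1+a)/(1-a)$. Reversing the sign of $\omega_k$ multiplies the likelihood by $\Lambda_k=\varrho^{-S_k}$. The $\Lambda_k$ are i.i.d., with a law that depends on neither $\omega$ nor $N$. Put $\pi=P_0(S_1<0)$, so that $\pi\le E\Lambda_1^{1/2}=(1-a^2)^{n/2}$. We have
\begin{equation}\label{eight}
P_0(\Lambda_1\ge y)\le C\pi y^{-1/2}\qquad\text{for all }y>0 .
\end{equation}
Indeed, $P_0(S_1=l)=b_l(1-a^2)^{n/2}\varrho^{l/2}$, where $b_l=O(n^{-1/2})$ is the probability that a symmetric walk is at $l$ after $n$ steps. Summing a geometric series bounds the left side of (\ref{eight}) by $Cy^{-1/2}(1-a^2)^{n/2}/(a\sqrt n)$. On the other hand, $a\to0$ and $1/a\le\sqrt n$. So the terms with $-1/a\le l<0$ show that $\pi$ is at least a constant times $(1-a^2)^{n/2}/(a\sqrt n)$.

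Let $\lambda\ge\pi$ be chosen later and take $N=\lceil\lambda/\pi\rceil$, so that $\lambda\le N\pi\le2\lambda$. Under the uniform prior on sign vectors the coordinates are independent. Hence any estimator recovers $\omega$ with probability at most $(1-\pi)^N\le e^{-\lambda}$.

We now construct the procedures. Identify sign vectors with binary vectors. Let $d$ be the largest integer with $2^{d+1}\le m$, and let $M$ be a binary $d\times N$ matrix. The \emph{label} of $\omega$ consists of its parity and $M\omega$ modulo 2, and we regard it as an element of $\{1,\ldots,m\}$. Let $\tilde\omega$ be the coordinatewise majority vote of the sample, and put $L=\lfloor\log B/(12a)\rfloor$. Procedure $\hat P_i$ maximizes the likelihood over the sign vectors with label $i$ that differ from $\tilde\omega$ in at most $L$ places. If there is no such vector, it uses $\tilde\omega$ with its first entry set to zero.

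Given the true $\omega$, let $\mathcal F$ consist of the $p_{\omega'}$ for which $\omega'$ differs from $\omega$ in at most $2L$ places. These are pairwise comparable, because $\varrho^{4L}\le e^{12aL}\le B$. Let $F$ be the event that more than $L$ of the $\Lambda_k$ are at least 1, or that another sign vector with the label of $\omega$ has likelihood at least that of $\omega$. Since the label is linear, $P_0(F)$ does not depend on $\omega$. Outside $F$, the procedure carrying the label of $\omega$ returns $p_\omega$ exactly, and $\Omega$ holds. Any selection rule yields an estimator of $\omega$. Consequently,
\begin{equation}\label{nine}
P_0(F)\le\delta\quad\Longrightarrow\quad e_n\ge1-e^{-\lambda}-P_0(F).
\end{equation}

By Chernoff's bound and (\ref{eight}), the first event in $F$ has probability at most $e^{C\lambda-L}$. For the second, let $R$ be the number of sets $J$ with $|J|\ge2$ and $\prod_{k\in J}\Lambda_k\ge1$. Vectors of equal parity differ in at least two places. For a uniformly random $M$, a given nonzero vector lies in its kernel with probability $2^{-d}\le4/m$. So for some $M$, the second event has probability at most
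\[
E\min(1,4R/m)\le(4/m)^\alpha ER^\alpha,\qquad0<\alpha<1 .
\]
Put $z=\max(1,1/\lambda)$, $W_k=z\Lambda_k^{1/(1+\alpha)}$ and $\beta=(1+\alpha)/2$. Then $z^2R\le\prod_k(1+W_k)$ and $(1+W_k)^\alpha\le1+\min(W_k,W_k^\alpha)$. By (\ref{eight}), $P_0(W_k\ge y)\le C\pi(z/y)^\beta$. Since $\alpha<\beta<1$, integration gives $E\min(W_k,W_k^\alpha)\le C_\alpha\pi z$. By independence,
\[
P_0(F)\le e^{C\lambda-L}+\Big(\frac4{mz^2}\Big)^\alpha e^{2C_\alpha\lambda z},
\]
and $L/t\to\infty$ because $tv\to0$.

For (a), fix $\gamma>0$ and take $\lambda=\sqrt{m\delta}\,e^{-\gamma t}$. Since $\delta\ge e^{-2t}$ and $t=o(nv^2)$, we have $\pi\le\lambda\le1$ for large $n$. The second term above is $O\{(\delta e^{-2\gamma t})^\alpha\}$, with a constant depending on $\alpha$. For $\alpha$ close enough to 1, it follows that $P_0(F)=o(\delta e^{-\gamma t})$, which is $o(\min(\delta,\lambda))$. Then (\ref{nine}) gives $e_n\ge(1-o(1))\lambda$. As $\gamma$ is arbitrary, (a) follows.

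For (b), note that $m\to\infty$ and $t\ge\frac12\log m$. Take $\lambda=\sqrt{\log m}$ and $\alpha\in(\rho,1)$. Then $P_0(F)\le m^{-\alpha+o(1)}\le\delta$, and (\ref{nine}) gives $e_n\to1$. $\Box$

When $\kappa=1$, the choice $t_n=\frac12\log(m_n/\delta_n)$ balances the two terms in Theorem 1, and the two theorems meet.

\begin{cor}
Let $1<B\le5$. Suppose that $t_n=\frac12\log(m_n/\delta_n)$ satisfies conditions (1) and (2), and that $t_nv_n\to0$. If $m_n\delta_n\le1$, then
\[
e_n=\sqrt{m_n\delta_n}\;(m_n/\delta_n)^{o(1)},
\]
and the CV rule above attains this error. If $\delta_n=m_n^{-\rho}$, then $e_n=m_n^{-(\rho-1)/2+o(1)}\to0$ for $\rho>1$, while $e_n\to1$ for $0<\rho<1$.
\end{cor}

\begin{rem}
The growth conditions hold for every nonparametric rate $v_n=n^{-\alpha}$, $0<\alpha<1/2$, if $m_n/\delta_n$ is a positive power of $n$ and $\epsilon_n=1/\log n$. The corollary is informative even for two procedures, where the optimal error is $\delta_n^{1/2+o(1)}$. With a second, independent sample of size $n$, Bernstein's inequality would bound the error of the likelihood comparison by $\delta_n+e^{-nv_n^2/C}$. The square root is thus the cost of using the data twice.
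\end{rem}

\section{Conclusions}

With bounded density ratios, arbitrary density estimation procedures can be compared consistently at the full sample size. For ratios up to 5 we have found the exact exponent of the error, and the boundary of consistency lies at $\delta_n=m_n^{-1+o(1)}$. For larger ratios we prove consistency only when $\delta_n$ is below a power of $1/m_n$ that depends on $B$, and we leave open whether the same threshold applies. We have not covered the weaker assumption $d_K\le Md_H^2$ under which Lian (2009) treats a split sample. The behaviour at $\rho=1$ also remains open, as does the number of refits needed to approximate the conditional expectations in the rule.

\end{document}
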